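# Sketching Images under Rigid Motions Requires Polynomial Size

Claude

*Autonomous unpublished manuscript*

## Abstract

How short can a representation of an image be if similar images must still be recognized after one of them has been moved? For aligned images, a constant number of hash bits is enough to tell a close pair from a far pair. We show that rotations and translations change the answer to a power of the number of pixels. For $N$-pixel images and any fixed $c\ge 2$, approximating the $L_2$ distance up to rigid motion within a factor $c$ takes sketches of $N^{\Theta(1/c^2)}$ bits. The lower bound holds for every encoder and every rule for comparing two sketches, so it covers learned representations. It remains polynomial for black-and-white images. The upper bound comes from locality sensitive hashing. The main step bounds a pairing of the Fisher information matrices of two sketches, using a minimum odd cut argument on their Hermite coefficients.

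## 1 Introduction

Dikkala, Karingula, Meka, Nelson, Panigrahy and Wang [8] proposed sketching as a way to obtain image representations with provable properties. They ask that similar shapes have similar sketches, and that sketches can be stored in a dictionary where different occurrences of a shape lead to one entry. They study this for images built from a few polynomial threshold functions, and handle shifted duplicates by centering.

Two occurrences of an object usually differ by noise and by pose. Noise alone is handled by locality sensitive hashing (LSH). Pose alone is handled by fingerprinting a canonical pose. We ask what it costs to handle both.

Let $\operatorname{dist}(I,I')$ be the $L_2$ distance between two images after the best rigid motion. An *$(r,c)$-sketch* lets us distinguish $\operatorname{dist}\le r$ from $\operatorname{dist}\ge cr$ using only the two sketches (Definition 2.1).

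**Theorem 1.1** (Lower bound). *There is an absolute constant $\gamma>0$ such that, for all large $N$ and all $c>1$, every $(\frac1{36c},c)$-sketch of $N$-pixel images has at least*
$$\gamma\, c^{-3}N^{\gamma/c^2}$$
*bits. For black-and-white images, at least $\gamma\, c^{-6}N^{\gamma/c^4}$ bits are needed.*

**Proposition 1.2** (Upper bound). *For $c\ge2$ and $1/N\le r\le1$ there is an $(r,c)$-sketch with $N^{O(1/c^2)}\cdot O(\log^2N)$ bits.*

These results have three consequences.

1. **LSH is optimal** for grayscale images, up to the constant in the exponent. In particular, the best approximation available from sketches of polylogarithmic size is $\Theta(\sqrt{\log N/\log\log N})$.
2. **The architecture does not matter.** No network that outputs $N^{o(1)}$ bits preserves similarity up to pose within a constant factor on all images, whatever similarity function is applied to its outputs.
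3. **The cost comes from sketching both images.** If the decoder sees one image in full, $O(\log N)$ random projections of the other suffice for every fixed $c>1$ (Remark 3.1).

Our hard images are textures with $N^{\Omega(1)}$ latent parameters. There is therefore no conflict with [8], whose sketch sizes grow with the number of parameters. Theorem 1.1 shows that polynomial growth in that number is in general unavoidable, even when reconstruction is not required.

The proof uses sums of plane waves in a narrow cone of directions, arranged in frequency bands. On such images, small rigid motions imitate a finite Heisenberg group. Multiplying each band by its own random phase destroys every good alignment, but it changes no low-degree invariant of that group. We show that two short sketches cannot detect this change. The difficulty is that the sketches may be strongly correlated, since both can record invariants such as the energy in each band. We must show that none of this correlation depends on the phases.

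### 1.1 Related Work

The closest sketching results concern cyclic shifts of length-$n$ strings. Very small sketches give an $O(\log^2n)$ approximation [3], and sketches of size $\tilde O(\sqrt n)$ give any constant approximation [7, 10]. Andoni et al. [1] prove lower bounds for linear homomorphic sketches. Khot and Naor [14] prove that the shift metric needs distortion $\Omega(\log n)$ in $\ell_1$. Euclidean embeddings of orbit spaces are studied in [5, 6], and rotation-invariant sketches of star-shaped objects in [18]. We know of no published superlogarithmic lower bound for unrestricted constant-factor sketches under rigid motions.

The closest lower bound is Gavinsky's [9]. He proves a polynomial simultaneous-message bound for approximate equality up to a cyclic shift and a sign pattern from a small-bias set. His transformations do not form a group, and his far instances are independent strings. In our construction, invariants distinguish close pairs from independent ones, so a different argument is needed.

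We use several known ideas. Barnes, Han and Özgür [4] bound the Fisher information of short messages. Lemma 5.3 uses the fourth-moment case of the iterated noncommutative Khintchine inequality [12]. Lemma 5.5 adapts the uncrossing argument of Gomory and Hu [11] and Padberg and Rao [17]. Our choice of bands is analogous to the quotients by codes in [14]. The upper bound combines standard tools [2, 13, 15].

## 2 Setup and Preliminaries

Throughout, $C$ is an absolute constant that may change from line to line, and $e(t)=\exp(2\pi \mathrm it)$.

**Images.** Divide $Q=[-\frac12,\frac12]^2$ into $N=n^2$ square pixels. An image is a function $I:\mathbb R^2\to[0,1]$ that is constant on each pixel and zero outside $Q$. It is black-and-white if its values lie in $\{0,1\}$. Set
$$\operatorname{dist}(I,I')=\min_h\|I\circ h-I'\|_2,$$
where $h$ ranges over orientation-preserving rigid motions. It suffices to consider $|h(0)|\le2$, since the frames are disjoint when $|h(0)|\ge 2$.

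**Definition 2.1** (Sketch). A $k$-bit $(r,c)$-sketch, with $k\ge1$, is a distribution over pairs consisting of a measurable encoder from images to $\{0,1\}^k$ and a decoder that reads two encodings. For every $I,I'$, the decoder accepts with probability at least $2/3$ if $\operatorname{dist}(I,I')\le r$. It rejects with probability at least $2/3$ if $\operatorname{dist}(I,I')\ge cr$.

**Fact 2.2** (Net of motions). *For $\eta\ge N^{-2}$ there is a set of $N^{O(1)}$ motions in which every $h$ with $|h(0)|\le10$ has a representative $\hat h$ satisfying $\|I\circ h-I\circ\hat h\|_2\le\eta$ for all images $I$.*

Indeed, a displacement by at most $\delta$ changes an image only within distance $\delta$ of the pixel boundaries, a set of area $O(n\delta)$. A grid in the three motion parameters therefore suffices.

**Tensors.** We call the factors of $V^{\otimes\ell}$ *legs*, and write $\|w\|$ for the Euclidean norm of a tensor. For $S\subseteq[\ell]$, let $\|w\|_S$ be the operator norm of $w$ as a matrix with row legs $S$ and column legs $S^c$. The set $S$ *separates* two legs if it contains exactly one of them.

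**Hermite coefficients.** Let $x$ be a standard Gaussian vector in $V$. A bounded tensor-valued function $F$ has coefficients $F_d=\mathbb E[F(x)\otimes \mathrm{He}_d(x)]/\sqrt{d!}$, which are symmetric in their last $d$ legs. We use the following standard facts. The first and last are in [16], and the other two follow from Gaussian integration by parts.

- **(H1)** If $x,y$ are $\rho$-correlated, then $\mathbb E\langle F(x),G(y)\rangle=\sum_d\rho^d\langle F_d,G_d\rangle$.
- **(H2)** If $\nabla F$ is bounded, then $(\nabla F)_{d-1}=\sqrt d\,F_d$.
- **(H3)** For $d\ge1$ and independent standard Gaussians $x_1,\dots,x_d$,
$$F_d=\frac{d^{d/2}}{\sqrt{d!}}\ \mathbb E\Big[F\Big(\frac{x_1+\dots+x_d}{\sqrt d}\Big)\otimes x_1\otimes\dots\otimes x_d\Big].$$
- **(H4)** A Gaussian polynomial $P$ of degree $j$ satisfies $\|P\|_t\le t^{j/2}\|P\|_2$ for $t\ge2$.

## 3 Warm-up: Sketching Orbits using LSH

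*Proof of Proposition 1.2.* If $c<100$, store every pixel to accuracy $r/10$.

Otherwise, take the net of Fact 2.2 with $\eta=r$, and a shared Gaussian projection $\Phi$ to dimension $D=O(\log N)$. With probability $0.99$, it preserves within a factor 2 all distances among the moved copies $I\circ\hat h$ and $I'\circ\hat h$ [13]. Draw $h$ from Haar measure restricted to $|h(0)|\le10$. Let $\mu_I$ be the law of a uniform point in the ball of radius $cr/5$ around $\Phi(I\circ\hat h)$.

If $\operatorname{dist}(I,I')\ge cr$, then $\mu_I$ and $\mu_{I'}$ have disjoint supports.

Suppose instead that $\|I\circ h^*-I'\|_2\le r$ with $|h^*(0)|\le2$. Pair the motion $h$ for $I'$ with $h^*h$ for $I$ whenever $|h(0)|\le8$. This covers probability $0.64$, and paired centers are within distance $6r$. The two balls share a double cone whose base radius and half-height are at least $\sqrt{1-(15/c)^2}$ and $1/2$ times their radius. This is at least a fraction $(1-(15/c)^2)^{D/2}/(2D)$ of either ball. Hence
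$$\int\min(\mu_I,\mu_{I'})\ge\omega:=N^{-O(1/c^2)}/O(\log N).$$

Rejection sampling with shared randomness gives samples from $\mu_I$ and $\mu_{I'}$ that coincide with probability at least $\omega/2$ [15]. Store $O(\log(1/\omega))$-bit fingerprints of $\lceil10/\omega\rceil$ independent samples. Accept if some pair of corresponding fingerprints agrees. $\square$

*Remark* 3.1. A decoder that holds $I'$ can compare $\Phi(I)$ with every $\Phi(I'\circ\hat h)$. For fixed $c>1$, dimension $O(\log N)$ then suffices.

## 4 Images with Hidden Phases

Let $p$ be a prime. Call $a_1,\dots,a_B\in\{1,\dots,p-1\}$ *$m$-dissociated* if $\sum_\beta w_\beta a_\beta\not\equiv0\pmod p$ for all $w\in\mathbb Z^B$ with $0<\|w\|_1\le m$.

**Latent parameters.** Regard $V=\mathbb C^{[B]\times\mathbb Z_p}$ as a real Euclidean space. The coordinates with first index $\beta$ form *band* $\beta$. The maps
$$(gx)_{\beta,j}=e\big(a_\beta(u+tj)/p\big)\,x_{\beta,j+s},\qquad g=(s,t,u)\in\mathbb Z_p^3,$$
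form a group $H$ of isometries. For $\theta\in[0,2\pi)^B$, let $D_\theta$ multiply band $\beta$ by $e^{\mathrm i\theta_\beta}$. It commutes with $H$.

Fix $0<\varepsilon\le1/2$ and put $\rho=e^{-\varepsilon}$. Let $X,X'$ be $\rho^3$-correlated standard Gaussian vectors in $V$.

**Theorem 4.1** (Phases are hidden). *There is an absolute constant $C_0$ such that the following holds. Suppose $m\ge2$, $p\ge C_0^m$, and the $a_\beta$ are $m$-dissociated. Then for all measurable $f,f':V\to\{0,1\}^k$ and all $\theta$,*
$$\mathbb E_{g\in H}\ \mathrm{TV}\Big(\big(f(X),f'(gX')\big),\ \big(f(X),f'(D_\theta gX')\big)\Big)\le C(k/\varepsilon)^2e^{-\varepsilon m/2}.$$

Here TV is the total variation distance between the two laws for fixed $g$. We prove the theorem in Section 5.

**Generative process.** Choose a prime $p\in[n^{1/7}/2,\,n^{1/7}]$. Set $B=\lceil C_1\ln p\rceil$ and $m=\lfloor\gamma_1\ln p\rfloor$, where $C_1$ is a large constant and $\gamma_1$ is then chosen small. In particular $p\ge C_0^m$.

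The number of $w\in\mathbb Z^B$ with $\|w\|_1\le m$ is at most $(e(2B+m)/m)^m<p-1$. For random $a_\beta$, each nonzero $w$ gives a relation with probability at most $1/(p-1)$. So an $m$-dissociated choice exists, and we fix one. For $0\le j<p$ define
$$\xi_{\beta,j}=a_\beta\, p^5\big(\cos(j/p^3),\ \sin(j/p^3)\big),\qquad F_x(v)=\frac1{\sqrt{Bp}}\operatorname{Re}\sum_{\beta,j}x_{\beta,j}\,e(\langle\xi_{\beta,j},v\rangle).$$
The image $I_x$ takes the value $\chi(F_x(\hat v))$ on the pixel with center $\hat v$. We use $\chi(y)=\min(1,\max(0,y))$ for grayscale images and $\chi(y)=\mathbb 1\{y>0\}$ for black-and-white images.

The next two lemmas are proved in Appendix A.

**Lemma 4.2** (Close pairs). *Let $\varepsilon\ge1/p$ and $g=(s,t,u)$ with $0\le s\le\varepsilon p$. Then $\mathbb E\operatorname{dist}(I_X,I_{gX'})^2$ is at most $C\varepsilon$ for grayscale images and at most $C\sqrt\varepsilon$ for black-and-white images.*

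**Lemma 4.3** (Far pairs). *For large $N$, every $g$, and uniformly random $\theta$, we have $\operatorname{dist}(I_X,I_{D_\theta gX'})\ge1/36$ with probability at least $1/40$.*

*Proof of Theorem 1.1.* Take $\varepsilon=\varepsilon_0/c^2$ for grayscale images and $\varepsilon=\varepsilon_0/c^4$ for black-and-white images, with $\varepsilon_0$ a small constant. We may assume $\varepsilon\ge1/p$, since otherwise the claimed bound is below 1. Repeat the sketch $O(1)$ times to reduce its error to $0.001$.

Draw $g$ uniformly subject to $0\le s\le\varepsilon p$, a condition of probability at least $\varepsilon$. By Lemma 4.2 and Markov's inequality, the decoder rejects $(I_X,I_{gX'})$ with probability at most $0.002$. By Lemma 4.3, it rejects $(I_X,I_{D_\theta gX'})$ with probability at least $0.024$. Apply Theorem 4.1 for each $\theta$ and each value of the sketch's randomness. This gives
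$$0.022\le C\varepsilon^{-1}(k/\varepsilon)^2e^{-\varepsilon m/2}.$$
Thus $k=\Omega(\varepsilon^{3/2}e^{\varepsilon m/4})$, and $m=\Omega(\log N)$. $\square$

## 5 Short Sketches Cannot Detect the Phases

### 5.1 Smoothing the Sketch

Let $\sigma=\sqrt{1-\rho^2}$, so that $\sigma^2\ge\varepsilon$, and let $Z$ be a standard Gaussian. For each value $b$ that $f$ takes with positive probability, define
$$P_b(x)=\Pr[f(\rho x+\sigma Z)=b],\qquad\Psi_b=\sqrt{P_b},\qquad M(x)=\sum_b\nabla\Psi_b(x)\otimes\nabla\Psi_b(x).$$
Then $4M$ is the Fisher information matrix of the smoothed sketch. Primes denote the same objects for $f'$. The three lemmas of this subsection are proved in Appendix B.

**Lemma 5.1** (Smoothness). *At every point, $\sum_b\big(\|\nabla\Psi_b\|^2+\|\nabla^2\Psi_b\|^2\big)\le L$, where $L=C(k/\varepsilon)^2$.*

Let $J$ multiply band $\beta$ by $\mathrm i\theta_\beta$. It is skew-symmetric, has norm at most $2\pi$, and satisfies $D_\theta=e^J$. Write $J_i$ for its action on leg $i$. Let $\Pi=\mathbb E_g\,g^{\otimes\ell}$ be the orthogonal projection onto $H$-invariant tensors. It commutes with every $J_i$ and with permutations of the legs. Put
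$$T_d=\langle\Pi M_d,\ J_1J_2\,\Pi M'_d\rangle .$$

**Lemma 5.2** (Interpolation). *The left side in Theorem 4.1 is at most $2\sup\big(\sum_d\rho^d|T_d|\big)^{1/2}$, where the supremum is over all $k$-bit maps $f,f'$.*

Fix $d$ and let $\ell=d+2$. For $i\ne j$, let $A^{ij}$ be $\Pi M_d$ with its first two legs moved to positions $i$ and $j$. Note that $A^{ij}=A^{ji}$. Define $A'^{ij}$ in the same way.

**Lemma 5.3** (Testing across cuts). *For distinct legs $i,i',j$ and every complex tensor $w$ with $\|w\|\le1$,*
$$|\langle A^{ij},w\rangle|\le C^\ell L\max_{S\text{ separates }i,j}\|w\|_S^{1/2},$$
$$|\langle A^{ij}-A^{i'j},w\rangle|\le C^\ell L\max_{S\text{ separates }i,i'}\|w\|_S^{1/2}.$$

The first inequality needs only two legs and uses the small trace of $M$. The second also uses that $M$ is built from gradients.

### 5.2 Charges and Weak Cuts

We pass to Fourier coordinates, indexed by the set $\mathcal Z$ of labels $(\beta,\pm,\lambda)$ with $\lambda\in\mathbb Z_p$:
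$$x(\beta,+,\lambda)=\frac1{\sqrt{2p}}\sum_je(-\lambda j/p)\,x_{\beta,j},\qquad x(\beta,-,\lambda)=\frac1{\sqrt{2p}}\sum_je(-\lambda j/p)\,\overline{x_{\beta,j}}.$$
These are orthonormal coordinates on the complexification of $V$, so they preserve all the tensor norms above.

The label $(\beta,\pm,\lambda)$ has *charge* $q=\pm a_\beta\in\mathbb Z_p$, *momentum* $\lambda$, and *speed* $\kappa=\pm\theta_\beta$. The operators $(s,0,0)$, $(0,0,u)$ and $J$ multiply its coordinate by $e(\lambda s/p)$, $e(qu/p)$ and $\mathrm i\kappa$, respectively. The operator $(0,t,0)$ permutes coordinates through $\lambda\mapsto\lambda-qt$.

Tensor coordinates are indexed by $z=(z_1,\dots,z_\ell)\in\mathcal Z^\ell$. The charge, momentum and speed of a set of legs at $z$ are the sums over its members. The set is *neutral* if its charge is zero, and *charged* otherwise. By dissociation,
$$\text{if }\ell\le m,\text{ every neutral set has speed }0.\tag{1}$$

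Call a probability distribution $\nu$ on $\mathcal Z^\ell$ *admissible* if it has two properties:

- The set $[\ell]$ has charge and momentum zero at every point of its support.
- It is invariant under the maps $(\lambda_i)_i\mapsto(\lambda_i-q_it)_i$.

The normalized squared magnitudes of a nonzero $H$-invariant tensor form an admissible distribution. Mixtures of admissible distributions are admissible. We write $\nu_S$ for the marginal of $\nu$ on the legs in $S$.

**Definition 5.4** (Weak cuts). Fix $K\ge1$ and $z$ in the support of $\nu$. A set $S$ is *weak at $z$* if
$$\nu(z)\le K\,\nu_S(z_S)\,\nu_{S^c}(z_{S^c}).$$
Write $i\sim_zj$ if no weak set separates $i$ and $j$. Call $z$ *bad* if some equivalence class of $\sim_z$ is charged.

**Lemma 5.5** (Charged classes are rare). *If $\nu$ is admissible, then $\nu(\mathrm{bad})\le C^\ell\sqrt{K/p}$.*

A fixed set is rarely both charged and weak, because its momentum is then uniform and can be read from either side of the cut. A class, however, is an intersection of many weak sets that depend on $z$. Appendix C extracts a single charged cut with a total loss of only $C^\ell$. Since $\ell$ can be of order $\log p$, this is what makes the final bound polynomial.

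### 5.3 Proof of Theorem 4.1

Suppose $\ell=d+2\le m$. Averaging over the positions of the first two legs gives
$$T_d=-\frac1{\ell(\ell-1)}\sum_z\sum_{i\ne j}\kappa(z_i)\kappa(z_j)\,A^{ij}(z)\,\overline{A'^{ij}(z)}.\tag{2}$$
We may assume these tensors are not all zero. Let $\nu(z)$ be proportional to $\sum_{i\ne j}\big(|A^{ij}(z)|^2+|A'^{ij}(z)|^2\big)$. This distribution is admissible. Each tensor has norm at most $L$, by Lemma 5.1 and (H1). Therefore
$$|A^{ij}(z)|,\ |A'^{ij}(z)|\le2\ell L\sqrt{\nu(z)}.\tag{3}$$

**Step 1: equivalent legs are nearly interchangeable.** Suppose $|w|\le\sqrt\nu$ and $w$ vanishes wherever $S$ is weak. On the support of $w$ we then have $|w|\le K^{-1/2}\nu/\sqrt{\nu_S\nu_{S^c}}$. For unit vectors $\phi,\psi$, Cauchy–Schwarz gives
$$\sum_z|w(z)\phi(z_S)\psi(z_{S^c})|\le K^{-1/2}\,\mathbb E_\nu\bigg[\frac{|\phi(z_S)|}{\sqrt{\nu_S(z_S)}}\cdot\frac{|\psi(z_{S^c})|}{\sqrt{\nu_{S^c}(z_{S^c})}}\bigg]\le K^{-1/2}.$$
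So $\|w\|_S\le K^{-1/2}$.

Let $E$ be any of the tensors
$$A^{ij}(z)\,\mathbb 1\{i\sim_zj\},\qquad\big(A^{ij}(z)-A^{i'j}(z)\big)\,\mathbb 1\{i\sim_zi'\},$$
or their primed versions. Take $w=E/(4\ell L)$. By (3), $|w|\le\sqrt\nu$, so the preceding bound applies to every $S$ in the corresponding maximum of Lemma 5.3. That lemma gives $\|E\|^2/(4\ell L)\le C^\ell LK^{-1/4}$. Let $\Delta(z)$ be the sum of $|E(z)|$ over these $O(\ell^3)$ tensors. Then
$$\|\Delta\|\le C^\ell LK^{-1/8}.\tag{4}$$

**Step 2: cancellation.** Fix a point $z$ of the support that is not bad. Let $\bar i$ be the least element of the class of $i$. Define $\tilde A^{ij}=A^{\bar i\bar j}(z)$ if $i\not\sim_zj$, and $\tilde A^{ij}=0$ otherwise, including when $i=j$. Define $\tilde A'^{ij}$ likewise. Changing one index at a time shows that, for $i\ne j$,
$$|A^{ij}(z)-\tilde A^{ij}|\le2\Delta(z),\qquad |A'^{ij}(z)-\tilde A'^{ij}|\le2\Delta(z).$$
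The numbers $\tilde A^{ij}$ and $\tilde A'^{ij}$ depend only on the classes of $i$ and $j$. Every class has speed zero by (1). Hence
$$\sum_{i,j}\kappa(z_i)\kappa(z_j)\,\tilde A^{ij}\,\overline{\tilde A'^{ij}}=0.$$
The contribution of $z$ to (2) is therefore at most $C\ell L\,\Delta(z)\sqrt{\nu(z)}$ in absolute value. By (4), these contributions sum to at most $C^\ell L^2K^{-1/8}$.

**Step 3: summing up.** By (3) and Lemma 5.5, the bad points contribute at most $C^\ell L^2\sqrt{K/p}$. Taking $K=p^{4/5}$ gives
$$|T_d|\le C^{d+2}L^2p^{-1/10}\qquad(d\le m-2).$$
For the higher levels, (H1) and Cauchy–Schwarz give $\sum_d|T_d|\le4\pi^2L^2$. Consequently, for large enough $C_0$,
$$\sum_d\rho^d|T_d|\le L^2\big(C^mp^{-1/10}+4\pi^2\rho^{m-1}\big)\le CL^2e^{-\varepsilon m}.$$
Lemma 5.2 completes the proof. $\square$

*Remark* 5.6. We have not optimized $\gamma$. The exact exponent as $c\to1$ remains open, as does the correct dependence on $c$ for black-and-white images.

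## A Full Details on the Hard Images

For standard Gaussian $x$, each $F_x(v)$ is a standard normal variable. All frequencies have length at most $p^6\le n/p$. So if $\hat v$ is the center of the pixel containing $v$,
$$\mathbb E\big(F_x(v)-F_x(\hat v)\big)^2=O(p^{-2}).\tag{5}$$

*Proof of Lemma 4.2.* Represent $t,u$ by integers in $[0,p)$. Let $h$ translate by $v_0=(u/p^6,\ t/p^3)$ and then rotate by the angle $s/p^3$. For $0\le j<p-s$, Taylor expansion of sine and cosine gives
$$\langle\xi_{\beta,j+s},h(v)\rangle=\langle\xi_{\beta,j},v+v_0\rangle=\langle\xi_{\beta,j},v\rangle+a_\beta(u+tj)/p+O(p^{-2}).$$
Thus term $j+s$ of $F_{X'}(h(v))$ agrees with term $j$ of $F_{gX'}(v)$ up to a phase $O(p^{-2})$. In each sum, only a fraction $s/p\le\varepsilon$ of the terms is unmatched. Replacing $X'$ by $X$ in the first sum makes a change of variance $2(1-\rho^3)\le6\varepsilon$.

Together with (5), this shows that for $v\in Q\cap h^{-1}Q$ we have $I_X(h(v))=\chi(G)$ and $I_{gX'}(v)=\chi(G')$, where $G,G'$ are jointly Gaussian standard normals with $\mathbb E(G-G')^2=O(\varepsilon)$. The grayscale $\chi$ is 1-Lipschitz. In the black-and-white case, $G$ and $G'$ have different signs with probability $O(\sqrt\varepsilon)$. Finally, the symmetric difference of $Q$ and $h^{-1}Q$ has area $O(p^{-2})$. Integrating over $v$ proves both bounds. $\square$

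*Proof of Lemma 4.3.* Let $Y=D_\theta gX'$, which is a standard Gaussian. We show that $F_Y$ correlates with $I_Y$ but with no moved copy of $I_X$.

For a standard normal $G$, both choices of $\chi$ satisfy $\mathbb E[G\chi(G)]>0.34$. By (5), the variable $\Xi=\int_QI_YF_Y$ has mean at least $1/3$ for large $N$. Its second moment is at most 1. The Paley–Zygmund inequality gives $\Pr[\Xi\ge1/6]\ge1/36$.

The $a_\beta$ are distinct, so distinct frequencies are at least $p^2/2$ apart. Also $|\int_Qe(\langle\xi,v\rangle)\,dv|\le1/|\xi|$. Hence the Gram matrix of the $Bp$ waves on $Q$ has norm at most 2.

With probability $1-o(1)$, every band of $X'$ has squared norm at most $4p$. Condition on $X$ and on such an $X'$. Then $\|F_Y\|_{L_2(Q)}\le\sqrt8<3$ for all $\theta$. For a fixed motion $h$,
$$\int_Q(I_X\circ h)F_Y=\operatorname{Re}\sum_\beta e^{\mathrm i\theta_\beta}\zeta_\beta,\qquad\zeta_\beta=\frac1{\sqrt{Bp}}\sum_j(gX')_{\beta,j}\int_Q I_X(h(v))\,e(\langle\xi_{\beta,j},v\rangle)\,dv.$$
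Cauchy–Schwarz and the Gram bound give $\sum_\beta|\zeta_\beta|^2\le8/B$. By Hoeffding's inequality, the integral exceeds $1/24$ with probability $e^{-\Omega(B)}$ over $\theta$.

For large $C_1$ we can take a union bound over the net of Fact 2.2 with $\eta=1/72$. Motions with $|h(0)|>10$ give integral zero. So with probability $1-o(1)$, every $h$ satisfies $\int_Q(I_X\circ h)F_Y\le1/12$. If also $\Xi\ge1/6$, then $3\|I_X\circ h-I_Y\|_2\ge1/12$ for every $h$. Both events hold with probability at least $1/36-o(1)$. $\square$

## B Full Details on Smoothing

*Proof of Lemma 5.1.* Let $\mathbb 1_b$ indicate that $f(\rho x+\sigma Z)=b$. Then
$$\nabla P_b=\frac\rho\sigma\,\mathbb E[Z\,\mathbb 1_b],\qquad\nabla^2P_b=\frac{\rho^2}{\sigma^2}\,\mathbb E[(Z\otimes Z-\mathrm{Id})\,\mathbb 1_b].$$
Pair each with a unit tensor, and apply Hölder's inequality and (H4) with exponent $t_b=2+\ln(1/P_b)$. This gives $\|\nabla P_b\|\le C\sigma^{-1}P_b\sqrt{t_b}$ and $\|\nabla^2P_b\|\le C\sigma^{-2}P_bt_b$. By the chain rule,
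$$\|\nabla\Psi_b\|^2+\|\nabla^2\Psi_b\|^2\le C\sigma^{-4}P_bt_b^2.$$
The values $b$ with $\ln(1/P_b)>k+y$ have total probability at most $e^{-y}$. Hence $\sum_bP_bt_b^2\le Ck^2$. $\square$

*Proof of Lemma 5.2.* Let $x,y$ be $\rho$-correlated. For $0\le\tau\le1$ put $U=e^{\tau J}g$ and $P^U_{b'}=P'_{b'}\circ U$. The pair $(f(X),f'(UX'))$ has law $\pi_\tau(b,b')=\mathbb E[P_b(x)P^U_{b'}(y)]$. Since $J$ commutes with $U$,
$$\frac{d\pi_\tau(b,b')}{d\tau}=\mathbb E\big[P_b(x)\langle\nabla P^U_{b'}(y),Jy\rangle\big]=-\rho\,\mathbb E\langle\nabla P_b(x),J\nabla P^U_{b'}(y)\rangle.$$
The second equality is Gaussian integration by parts in $y$, after writing $x=\rho y+\sigma Z$. The Hessian term vanishes because $J$ is skew-symmetric.

Substitute $\nabla P=2\Psi\nabla\Psi$ and apply Cauchy–Schwarz, using $\sum_{b,b'}P_bP^U_{b'}=1$. We get
$$\sum_{b,b'}\Big|\frac{d\pi_\tau(b,b')}{d\tau}\Big|\le4\Big(\mathbb E\big\langle M(x),\,(J\otimes J)(U^{-1})^{\otimes2}M'(Uy)\big\rangle\Big)^{1/2}.$$
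For fixed $\tau$, replace $f'$ by the $k$-bit map $f'\circ e^{\tau J}$, so that $U$ becomes $g$. The level-$d$ coefficient of $(g^{-1})^{\otimes2}M'(gy)$ is $(g^{-1})^{\otimes(d+2)}M'_d$. By (H1), the expression under the square root has average $\sum_d\rho^dT_d$ over $g$. Apply Jensen's inequality and integrate over $\tau$. $\square$

*Proof of Lemma 5.3.* Let $F(x)$ be a matrix with row legs $S_0$, column legs $S_1$, and nuclear norm at most $L$ everywhere. We claim that for $\|w\|\le1$,
$$|\langle F_d,w\rangle|\le C^dL\max_{S\supseteq S_0,\ S\cap S_1=\emptyset}\|w\|_S^{1/2}.\tag{6}$$
This is immediate for $d=0$. For $d\ge1$, let $W$ be the matrix obtained by contracting the last $d$ legs of $w$ with independent Gaussians $x_1,\dots,x_d$. By (H3), the left side of (6) is at most $e^{d/2}L\,(\mathbb E\|W\|_4^4)^{1/4}$, where $\|W\|_4^4=\operatorname{tr}((WW^*)^2)$.

For matrices $W_t$ and independent standard normals $G_t$, Wick's formula gives
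$$\mathbb E\Big\|\sum_tG_tW_t\Big\|_4^4=\Big\|\sum_tW_tW_t^*\Big\|^2+\Big\|\sum_tW_t^*W_t\Big\|^2+\sum_{s,t}\operatorname{tr}\big((W_sW_t^*)^2\big).$$
The last sum is at most $\sum_{s,t}\|W_sW_t^*\|^2$, which equals the second term. The first two terms are $\|\cdot\|_4^4$ of the matrices obtained by making $t$ a column index or a row index. Apply this to $x_1,\dots,x_d$ in turn. Each resulting flattening of $w$ has $\|\cdot\|_4^4\le\|w\|_S^2\|w\|^2$. Thus $\mathbb E\|W\|_4^4\le3^d\max_S\|w\|_S^2$, which proves (6). The same bound holds for $\Pi F_d$, because $H$ preserves $\|w\|$ and each $\|w\|_S$.

The first inequality of the lemma is (6) with $F=M$. For the second, use real coordinates $\alpha,\alpha',\beta$ on legs $i,i',j$. Then
$$\partial_{\alpha'}M_{\alpha\beta}-\partial_\alpha M_{\alpha'\beta}=\sum_b\partial_\alpha\Psi_b\,\partial_{\alpha'}\partial_\beta\Psi_b-\sum_b\partial_{\alpha'}\Psi_b\,\partial_\alpha\partial_\beta\Psi_b.$$
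By (H2), taking the level-$(d-1)$ coefficient of the left side and applying $\Pi$ gives $\sqrt d\,(A^{ij}-A^{i'j})$. As a matrix with row leg $i$ and column legs $i',j$, the first sum on the right has nuclear norm at most $\sum_b\|\nabla\Psi_b\|\|\nabla^2\Psi_b\|\le L$. The second has the same bound with $i$ and $i'$ exchanged. Apply (6) to each. $\square$

## C Full Details on Charged Classes

*Proof of Lemma 5.5.* Assume $\delta=\nu(\mathrm{bad})>0$. We will find a set $T$, a distribution $\mu$ on whose support $T$ is charged, and distributions $\alpha_T,\alpha_{T^c}$ such that
$$\mu\le\Gamma\nu,\qquad\mu(z)\le\Gamma K\,\alpha_T(z_T)\,\alpha_{T^c}(z_{T^c}),\qquad\Gamma\le C^\ell/\delta.\tag{7}$$

**Why (7) suffices.** Write $\lambda(T)$ for the momentum of $T$. Where $T$ is charged, the maps $(\lambda_i)_i\mapsto(\lambda_i-q_it)_i$ move $\lambda(T)$ through all of $\mathbb Z_p$. So $\nu\{T\text{ charged},\ \lambda(T)=y\}\le1/p$ for each $y$. The total momentum is zero, so (7) gives
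$$\mu\{\lambda(T)=y\}\le\min\Big(\frac\Gamma p,\ \Gamma K\,\alpha_T\{\lambda(T)=y\}\,\alpha_{T^c}\{\lambda(T^c)=-y\}\Big).$$
Bound the minimum by the geometric mean, sum over $y$, and use Cauchy–Schwarz. This gives $1\le\Gamma\sqrt{K/p}$, which proves the lemma.

**The invariant.** We proceed in stages. Stage $t$ has the following data:

- a set $U$ of at most $\ell/2^t$ *active* legs, and a partition of the other legs into at most $t$ *blocks*;
- the family $\mathcal A$ of all unions of blocks and active legs;
- a distribution $\mu\le\Gamma\nu$, and distributions $\alpha_S$ on $\mathcal Z^S$ for $S\in\mathcal A$.

At every $z$ in the support of $\mu$ we require:

**(a)** every block is neutral;

**(b)** the sets $S\in\mathcal A$ with $\mu(z)\le\Gamma K\,\alpha_S(z_S)\,\alpha_{S^c}(z_{S^c})$ cut $U$ into pieces, at least one of which is charged.

At stage 0, take $U=[\ell]$, $\mu=\nu(\cdot\mid\mathrm{bad})$, $\Gamma=1/\delta$ and $\alpha_S=\nu_S$. Note that refining a partition that has a charged piece leaves a charged piece.

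**Typical points.** Put $\Lambda=4|\mathcal A|^2$. Call $z$ in the support of $\mu$ *typical* if, at $z$, all $S,S'\in\mathcal A$ satisfy
$$\alpha_S\le\Lambda\mu_S,\qquad\frac{\mu_S\,\mu_{S'}}{\mu_{S\cap S'}}\le\Lambda\mu_{S\cup S'}.$$
In each inequality, the left side is a probability distribution on the same coordinates as the marginal on the right. By Markov's inequality, each fails with $\mu$-probability at most $1/\Lambda$. So typical points have mass at least $1/2$.

Fix a typical $z$, and write
$$R_S=R_{S^c}=\frac{\mu(z)}{\mu_S(z_S)\,\mu_{S^c}(z_{S^c})}.$$
The second typicality inequality, applied to $S,S'$ and to their complements, gives
$$R_{S\cap S'}\,R_{S\cup S'}\le\Lambda^2R_S\,R_{S'}.\tag{8}$$
Call $S\in\mathcal A$ *light* if $R_S\le\Gamma K\Lambda^2$. Every set in (b) is light. Hence the light sets cut $U$ into pieces, which we call *cells*, and some cell is charged. By (a), $U$ is neutral, so at least two cells are charged.

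**Choosing a cut at $z$.** If some light set $S$ is charged, give $z$ the outcome $(S,\text{stop})$.

Otherwise, consider the sets in $\mathcal A$ that contain one charged cell and are disjoint from another. Choose such a set $S$ with the least $R_S$. Some light set qualifies, so $S$ is light, and therefore neutral. Replacing $S$ by its complement if necessary, assume $|S\cap U|\le|U|/2$. Give $z$ the outcome $(S,\text{continue})$.

In this second case, take any two charged cells inside $S$, and a light set $S'$ that separates them. Complementing $S'$ if necessary, assume it misses some charged cell outside $S$. Then $S\cup S'$ also qualifies, so $R_{S\cup S'}\ge R_S$. By (8),
$$R_{S\cap S'}\le\Lambda^2R_{S'}\le\Gamma K\Lambda^4.$$
The sets $S\cap S'$ obtained this way cut $S\cap U$ into unions of cells, each containing at most one charged cell. Since $S$ contains a charged cell, one of these unions is charged. We conclude:

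**(c)** the subsets $S''\in\mathcal A$ of $S$ with $R_{S''}\le\Gamma K\Lambda^4$ cut $S\cap U$ into pieces, at least one of which is charged.

**The next stage.** There are at most $2|\mathcal A|$ outcomes. So some outcome is shared by a set $\mathcal E$ of typical points with $\mu(\mathcal E)\ge1/\Lambda$. Replace the distributions $\alpha$ by the marginals of the current $\mu$. Then replace $\mu$ by $\mu(\cdot\mid\mathcal E)\le\Lambda\mu$, and $\Gamma$ by $\Gamma\Lambda^5$.

If the outcome is $(S,\text{stop})$, the first two inequalities in (7) hold with $T=S$. If it is $(S,\text{continue})$, merge $S^c$ into one block and make $S\cap U$ the active set. The new block is neutral, which gives (a). Every set in (c) belongs to the new family $\mathcal A$, which gives (b).

Each stage has at least two active legs, so the process stops at some stage $t\le\log_2\ell$. At stage $t$ we have $|\mathcal A|\le2^{\ell/2^t+t}$. The final value of $\Gamma$ therefore satisfies
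$$\log_2(\delta\Gamma)\le5\sum_{0\le t\le\log_2\ell}\big(2+2\ell/2^t+2t\big)=O(\ell).$$
This proves (7). $\square$
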